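# On the rate of convergence of the multivariate functional expectile regression under a nonsmooth norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the expectile regression of a bounded vector response on a functional covariate whose small ball probabilities are uniformly of order $h^D$. Only the regression function is assumed regular, with Hölder exponent $a\le1$. We give a norm on $\mathbb R^3$, with strongly convex square, for which the minimax rate is $n^{-a/(2D)}$ up to logarithms whenever $a<D/2$. This is slower than the classical rate $n^{-a/(2a+D)}$. Under the usual conditions on its kernel and deterministic bandwidth, the kernel estimator is slower still. More generally, we obtain an almost complete rate for every absolute norm whose square is strongly convex and has smoothness $r\in[1,2]$. For each $r<2$, its exponent is optimal for an explicit norm in sufficiently high dimension.

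**Résumé.** Cette note étudie la régression expectile d'une réponse vectorielle bornée, lorsque les probabilités de petites boules sont uniformément d'ordre $h^D$ et que seule la fonction de régression est supposée höldérienne, d'exposant $a\le1$. Pour une norme explicite sur $\mathbb R^3$ et pour $a<D/2$, la vitesse minimax est $n^{-a/(2D)}$ à des logarithmes près. Sous les conditions usuelles, l'estimateur à noyau à fenêtre déterministe ne l'atteint pas.

## 1. Introduction

Expectiles [13] minimize an asymmetric quadratic loss and are widely used as risk measures. For a scalar response and a functional covariate, Mohammedi, Bouzebda and Laksaci [12] gave an almost complete rate for the kernel estimator of the conditional expectile. Nearest neighbour and local linear versions followed [1, 9].

Two extensions are indicated in [12]. Its Remark 2 observes that, for the mean, regularity of the regression function alone is enough. Its last section proposes to treat vector responses through the multivariate expectiles of [10], which are built from an arbitrary norm. We ask how far these two extensions can be combined.

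If balls of radius $h$ have probability of order $h^D$ and the regression function is $a$-Hölder, one expects Stone's rate $n^{-a/(2a+D)}$ [17]. The closest results for non-scalar responses concern Fréchet regression. Classical rates are obtained in [14, 15, 16, 6], with matching lower bounds in [6]. These works impose regularity on the conditional law or on the whole conditional risk function. Fréchet means in 2-uniformly convex spaces are treated without covariates in [2], and extreme multivariate expectiles with functional covariates in [5].

We show that Stone's rate can be out of reach even for bounded responses and a strongly convex loss. Take the following maximum of two weighted Euclidean norms on $\mathbb R^3$:
$$\|u\|^2=\max\Big\{u_1^2+u_2^2+u_3^2,\ \tfrac54u_1^2+\tfrac54u_2^2+\tfrac34u_3^2\Big\}.\tag{1}$$
For a Lipschitz regression function and a uniform covariate on $[0,1]^3$, Stone's rate is $n^{-1/5}$. Up to logarithms, the minimax rate turns out to be $n^{-1/6}$, and the best rate of the kernel estimator under the conditions of Section 3 is $n^{-1/8}$.

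The rate $n^{-a/(2D)}$ is familiar from Birgé and Massart [3] as a weakness of minimum contrast estimators on large classes. For the norm (1), it is a limit for all estimators. Our lower bounds use moment matching, as in [8, 4], and our upper bound uses standard empirical process tools. Slow rates caused by rough nuisance functions are known in other problems, see [7]. Here the loss is known and involves no nuisance function.

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses them, and Section 5 contains the proofs.

## 2. Model and estimators

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R^k$. The space $\mathcal F$ is separable for a semi-metric $d$, which is symmetric and satisfies the triangle inequality. We fix $x\in\mathcal F$ and the law $\mu$ of $X$. Write $B(x,h)$ for the closed ball, $\phi_x(h)=\mu(B(x,h))$, and $|\cdot|$ for the Euclidean norm.

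Fix $p\in(0,1)$ and a norm on $\mathbb R^k$ with square $N$. With coordinatewise positive and negative parts, put
$$\ell(u)=pN(u_+)+(1-p)N(u_-).$$
The expectile of a law $Q$ is the minimizer of $R_Q(t)=\int\ell(y-t)\,dQ(y)$. A *model* is a measurable family of conditional laws of $Y$ given $X=x'$, and $\theta(x')$ denotes their expectile.

With $K_i=K(d(x,X_i)/h)$, the kernel estimator is
$$\hat\theta_n=\arg\min_t\sum_iK_i\,\ell(Y_i-t).$$
For $k=1$, this is the estimator of [12].

Our second estimator uses a further bandwidth $\varepsilon\le h$. Call a set $\varepsilon$-separated if its mutual distances exceed $\varepsilon$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $B(x,h)$ containing $x$, which is finite under (H6) below, and let $\pi$ be a nearest point map onto $\mathcal N$. Let $\mathcal G$ be the convex set of maps $f:\mathcal N\to[-1,1]^k$ with $|f(x_1)-f(x_2)|\le Ld(x_1,x_2)^a$. Define
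$$\tilde\theta_n=\hat f(x),\qquad \hat f\in\arg\min_{f\in\mathcal G}\sum_iK_i\,\ell\big(Y_i-f(\pi X_i)\big),$$
taking the minimizer of least Euclidean norm. Both estimators are set to $0$ if all $K_i$ vanish.

## 3. Asymptotic properties of the estimators

The letters $c,C$ denote positive constants that depend neither on $n$ nor on the model. We use the following assumptions.

**(H1)** $N$ is invariant under sign changes of the coordinates, and $N-c|\cdot|^2$ is convex for some $c>0$.

**(H2)** $r\in[1,2]$. If $r>1$, then $N$ is differentiable and $\nabla N$ is $(r-1)$-Hölder on the unit ball. Nothing is required if $r=1$.

**(H3)** All conditional laws are carried by $\{|y|\le1\}$, and $|\theta(x_1)-\theta(x_2)|\le Ld(x_1,x_2)^a$ for all $x_1,x_2$. Here $a\in(0,1]$ and $L>0$ are fixed, and $\mathcal P$ denotes the class of these models.

**(H4)** $K$ is measurable, vanishes outside $[0,1]$, and satisfies $c\le K\le C$ on $[0,1]$.

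**(H5)** $h=h_n$ is deterministic, $h\to0$ and $n\phi_x(h)/\log n\to\infty$.

**(H6)** For some $D>0$, we have $ch^D\le\phi_{x'}(h)\le Ch^D$ for all $x'\in\mathcal F$ and $0<h\le1$.

**(H7)** For every small $\varepsilon$, $\mathcal F$ has a finite Borel partition into cells of diameter at most $C\varepsilon$. The cells can be given $k-2$ colours so that distinct cells of the same colour are at distance at least $\varepsilon$.

Put
$$\kappa=\min\Big\{\frac a{2a+D},\ \frac{ra}{2D+4(r-1)a}\Big\},\qquad \kappa_0=\frac{ra}{2D+2ra}.$$
We have $\kappa<a/(2a+D)$ exactly when $r<2$ and $a<D/2$. Also $\kappa_0<\kappa$ whenever $r<2$. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_n\sup_{\mathcal P}\mathbb P(|Z_n|>Cu_n)<\infty$ for some $C$.

**Theorem 1.** *Assume (H1)–(H4).*

*(i) Under (H5),*
$$\hat\theta_n-\theta(x)=O_{a.co.}\Big(h^{ra/2}+\sqrt{\frac{\log n}{n\phi_x(h)}}\Big).$$

*(ii) Under (H6), take $h=(\log n/n)^{1/(2a+D)}$ and $\varepsilon=n^{-1/(D+2(r-1)a)}$. Then*
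$$\tilde\theta_n-\theta(x)=O_{a.co.}\big(n^{-\kappa}\sqrt{\log n}\big).$$
*The logarithm can be removed if $r<2$ and $a<D/2$.*

We now define the norms used in the lower bounds. Let $k\ge3$ and $1\le r<2$, and put
$$q(u)=u_1^2+\dots+u_{k-1}^2-u_k^2,\qquad\gamma_m=(m!)^{-2}.$$
Let $\psi$ be the continuous function on $[-1,1]$ that vanishes on $[-1,0]$ and has the following continuous derivative on $(0,1]$. It equals $\gamma_m^{r-1}/4$ on $[\gamma_m,\gamma_{m-1}/2]$ for $m\ge2$, equals $1/4$ at $1$, and is affine on $[\gamma_m/2,\gamma_m]$ for $m\ge1$. Set
$$N_r(u)=|u|^2\big\{1+\psi\big(q(u)/|u|^2\big)\big\}.$$
This is the square of a norm satisfying (H1) and (H2), see Section 5.1. For $r=1$ and $k=3$, it is (1).

**Theorem 2.** *Let $k\ge3$, $1\le r<2$ and $N=N_r$. Assume (H6), and also (H7) if $r>1$. Put $s_n=n^{-\kappa}(\log n)^{-5}$. Every sequence of estimators $T_n$ satisfies*
$$\liminf_n\ \sup_{\mathcal P}\ \mathbb P\big(|T_n-\theta(x)|\ge s_n\big)\ge\tfrac12 .$$
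*Moreover, for every such sequence there is a single model in $\mathcal P$, not depending on $n$, under which $\limsup_n\mathbb P(|T_n-\theta(x)|\ge s_n)\ge\frac12$.*

Under (H6), optimizing the bandwidth in Theorem 1(i) gives the rate $(\log n/n)^{\kappa_0}$. The next theorem shows that this exponent is exact for $N_r$.

**Theorem 3.** *Let $k\ge3$, $1\le r<2$ and $N=N_r$. Under (H4)–(H6),*
$$\liminf_n\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\theta_n-\theta(x)|\ge n^{-\kappa_0}(\log n)^{-3}\big)>0 .$$

## 4. Some comments

### Some remarks on the hypotheses

Assumption (H6) holds for the semi-metric built from $D$ projections of the curves, when these projections range over a cube and have a density bounded above and below. It also holds, for the uniform distance, on the paths of $X=\sum_{j\ge1}2^{-j/D}B_jg_j$. Here the $B_j$ are independent fair bits, and the $g_j$ have disjoint supports and uniform norm one.

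Assumption (H7) is a bound on the Nagata dimension, and is used only for $r>1$. Under (H6) it holds for all large $k$, by colouring greedily the Voronoi cells of a maximal $\varepsilon$-separated set. In the second example above the distance is ultrametric, so $k=3$ suffices. On $[0,1]^D$, $k=D+3$ suffices: colour $x'$ by the least residue modulo $D+1$ taken by none of the $\lfloor x'_j/\varepsilon\rfloor$.

### Some remarks on the expectile regression

For $k=1$, (H2) holds with $r=2$. For bounded scalar responses, Theorem 1(i) therefore extends Remark 2 of [12] to every level $p$. Taking $d\equiv0$ shows that, without covariates, every norm satisfying (H1) allows the rate $\sqrt{\log n/n}$.

The slow rates come from mixing conditional laws. A mixture of scalar laws whose expectiles lie in an interval has its expectile in that interval. For the norm (1), two laws whose expectiles are $\gamma$ apart can have a mixture whose expectile is at distance of order $\sqrt\gamma$ from both.

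Our hard models have singular conditional laws. If the conditional laws have uniformly bounded densities, inequality (2) below, and hence Theorem 1, holds with $r=2$. To see this, bound the excess risk by the second difference of $R_Q$, bound the density by a smooth compactly supported function, and move the second difference onto that function.

### Some perspectives

Theorems 2 and 3 concern the norms $N_r$, and other norms of the same smoothness may allow faster rates. We do not determine the exact logarithmic factor, nor whether (H7) is needed for $r>1$. The case $k=2$ and the optimal rate for exponentially small ball probabilities also remain open.

## 5. Proofs

### 5.1. Preliminaries

A convex function invariant under sign changes is coordinatewise nondecreasing on the positive orthant. Hence $u\mapsto(N-c|\cdot|^2)(u_\pm)$ is convex, and $\ell$ is strongly convex. By the same monotonicity, the expectile of a law carried by a product of intervals lies in that product.

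By homogeneity, $\ell$ is $C\rho$-Lipschitz on $\{|u|\le\rho\}$. If $r>1$, then $\partial_jN=0$ on $\{u_j=0\}$ by symmetry. Thus $\nabla\ell(u)=p\nabla N(u_+)-(1-p)\nabla N(u_-)$, which is $(r-1)$-Hölder on bounded sets. For a law $Q$ on the unit ball with expectile $t_Q$, we obtain
$$c|t-t_Q|^2\le R_Q(t)-R_Q(t_Q)\le C|t-t_Q|^r.\tag2$$
The first inequality holds for all $t$, and the second for $t\in[-1,1]^k$.

We use the contraction inequality of [11, Corollary 4]. Let $\Phi_i:\mathbb R^k\to\mathbb R$ be $C_0$-Lipschitz, let $\sigma_i$ be independent random signs, and let $S_i$ be independent and uniform on $\{\pm1\}^k$. Over any bounded set of sequences $(g_i)$ in $\mathbb R^k$,
$$\mathbb E\sup\sum_i\sigma_i\Phi_i(g_i)\le\sqrt2\,C_0\,\mathbb E\sup\sum_i\langle S_i,g_i\rangle.\tag3$$

Finally, we check the claims about $N_r$. The function $\psi$ is convex, and is a supremum of affine functions $t\mapsto\alpha t-\beta$ with $0\le\beta\le\alpha\le1/4$. So $N_r$ is a supremum of diagonal quadratic forms $(1-\beta)|u|^2+\alpha q(u)$, with coefficients in $[1/2,5/4]$. It is therefore a squared norm satisfying (H1). For $r>1$, we have $\psi'(0+)=0$ and $0\le\psi''(t)\le t^{r-2}/2$ almost everywhere on $(0,1]$. Thus $\psi'$ is $(r-1)$-Hölder, and (H2) follows by homogeneity.

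### 5.2. Proof of Theorem 1

If $\varepsilon=h$, then $\mathcal N=\{x\}$ and $\tilde\theta_n=\hat\theta_n$, so we treat both parts together. Put $V=(n\phi_x(h))^{-1/2}$. By Chernoff's bound, $B(x,h)$ contains at least $n\phi_x(h)/2$ of the $X_i$, except with probability $O(n^{-2})$. We condition on such a design. The weights $W_i=K_i/\sum_jK_j$ then satisfy $\sum W_i^2\le CV^2$.

Let $\hat R(f)=\sum W_i\ell(Y_i-f(\pi X_i))$, let $R(f)$ be its conditional expectation, and let $f_0=\theta|_{\mathcal N}\in\mathcal G$. Fix $\rho\ge4Lh^a$. If $f\in\mathcal G$ and $|f(x)-\theta(x)|=\rho$, then $|f(\pi X_i)-\theta(X_i)|\ge\rho/2$ whenever $W_i>0$. Since $|f_0(\pi X_i)-\theta(X_i)|\le L\varepsilon^a$, (2) gives
$$R(f)-R(f_0)\ge c\rho^2-C\varepsilon^{ra}.\tag4$$

Let $Z$ be the supremum of $(R-\hat R)(f)-(R-\hat R)(f_0)$ over the $f\in\mathcal G$ with $|f(x)-\theta(x)|\le\rho$. For these $f$, the difference $g=f-f_0$ satisfies $|g|\le2\rho$. Symmetrization and (3) give
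$$\mathbb EZ\le C\,\mathbb E\sup_g\sum_iW_i\langle S_i,g(\pi X_i)\rangle .$$

Put $j_0=\lceil\log_2(h/\varepsilon)\rceil$. Let $\mathcal N_j$ be a maximal $2^{-j}h$-separated subset of $\mathcal N$ containing $x$, so that $\mathcal N_0=\{x\}$ and $\mathcal N_{j_0}=\mathcal N$. Under (H6), $\#\mathcal N_j\le C2^{jD}$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

Then $g(\pi X_i)$ is $g(x)$ plus $j_0$ increments. The $j$th increment has size at most $C(2^{-j}h)^a$ and depends only on the ancestor of $\pi X_i$ in $\mathcal N_j$. Grouping the observations by ancestor and using the Cauchy–Schwarz inequality, level $j$ contributes at most $C(2^{-j}h)^aV\sqrt{\#\mathcal N_j}$. Therefore
$$\mathbb EZ\le CV(\rho+\Sigma),\qquad\Sigma=h^a\sum_{j=1}^{j_0}2^{j(D/2-a)} .$$
Changing $Y_i$ changes $Z$ by at most $CW_i\rho$. By McDiarmid's inequality, $Z\le CV(\rho\sqrt{\log n}+\Sigma)$ with probability at least $1-n^{-2}$.

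Choose
$$\rho^2=C'\big(h^{2a}+\varepsilon^{ra}+V^2\log n+V\Sigma\big)$$
with $C'$ large. On the last event, (4) gives $\hat R(f)>\hat R(f_0)$ whenever $|f(x)-\theta(x)|=\rho$. Convexity on the segment $[f_0,\hat f]$ then forces $|\tilde\theta_n-\theta(x)|<\rho$.

In (i), $\Sigma=0$ and the proof is complete. In (ii), there are three cases.

- If $a<D/2$, then $V\Sigma\le Cn^{-1/2}\varepsilon^{a-D/2}=C\varepsilon^{ra}$.
- If $a=D/2$, then $V\Sigma\le Cn^{-1/2}\log n$ and $\kappa=1/4$.
- If $a>D/2$, then $V\Sigma\le C(h^{2a}+V^2)$.

Substituting the values of $h$ and $\varepsilon$ gives the result. ∎

### 5.3. Laws with a prescribed expectile

From now on $N=N_r$. Write $q(u)=\langle Ju,u\rangle$, where $J=\mathrm{diag}(1,\dots,1,-1)$. Let $(e_j)$ be the standard basis and $e=(e_1-e_2)/\sqrt2$. Then $Je=e$, and $J$ preserves $e^\perp$.

Where $q<0$, we have $\nabla N(u)=2u$. Where $q(u)/|u|^2\in(\gamma_m,\gamma_{m-1}/2)$,
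$$\nabla N(u)=2u+2Hu,\qquad H=\alpha J-\beta I,\quad\alpha=\gamma_m^{r-1}/4,\quad0\le\beta\le\alpha\gamma_m.\tag5$$
For $r=1$, this holds on all of $\{q>0\}$ with $H=J/4$.

Fix $v\in e^\perp$ with $|v|=1/2$, and $0<\rho_0\le1/8$, such that the closed ball of centre $v$ and radius $2\rho_0$ lies in $\{q<0\}\cap(0,\infty)^k$. Put $\lambda=\rho_0/(8k)$. For $|w|\le4\lambda$, let $\Lambda_w$ give mass $\frac1{2k}\pm\frac{w_j}{2\rho_0}$ to the points $-v\pm\rho_0e_j$. These masses are at least $1/(4k)$, and $\Lambda_w$ has mean $w-v$. For a law $Q$ on $\{|y|\le3/4\}$, define
$$P[Q,w]=(1-p)\{(1-\lambda)\delta_v+\lambda Q\}+p\Lambda_w .$$

Let $|t|\le\lambda$. Suppose that, for $Q$-almost every $y$, the vector $y-t$ has positive coordinates, and either $q(y-t)<0$ or (5) applies to it with a fixed $H$. Then **$t$ is the expectile of $P[Q,w]$** for
$$w=2t+\lambda\Big(v-\int y\,dQ\Big)-\lambda H\int_{\{q(y-t)>0\}}(y-t)\,dQ(y).\tag6$$
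Indeed, this $w$ satisfies $|w|\le4\lambda$. We have $\nabla\ell=p\nabla N$ on the open positive orthant and $\nabla\ell=(1-p)\nabla N$ on the open negative one. So (6) is the first order condition, divided by $2p(1-p)$.

In particular, $P^0_t=P[\delta_v,2t]$ has expectile $t$.

Put $\nu=k-2$. Take $\nu$ linearly independent vectors of $(0,\infty)^{k-1}$ whose first two coordinates are equal. Append to each its Euclidean length, and rescale it to length $1/2$. This gives independent vectors $u^{(1)},\dots,u^{(\nu)}\in e^\perp$ with positive coordinates and $q(u^{(g)})=0$. Choose $f^{(1)},\dots,f^{(\nu)}\in e^\perp$ with
$$2\langle Ju^{(g)},f^{(j)}\rangle=-\mathbf 1_{g=j}.$$

The first lemma gives laws that depend polynomially on an integer, while their expectile records its parity.

**Lemma 4.** *There is $c_0>0$ such that the following holds for all large $m$, with $\gamma=\gamma_m$. Let $M$ be an integer with $2\le M\le m^2/50$, let $0\le s\le c_0\gamma^{r/2}/M$, and let $1\le g\le\nu$. There are a law $Q$ and a quadratic polynomial map $w$, with $|w|\le4\lambda$ on $[0,M]^\nu$, such that:*

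*(a) The coefficients of degree two of $w$ are $O(\gamma)$, and $|w(z)-w(0)|\le C\gamma^{r-1}$ for complex $z$ with $\max_j|z_j|\le2M$.*

*(b) If $z\in[0,M]^\nu$ and $z_g$ is an integer, then $P_z=P[Q,w(z)]$ has expectile*
$$\zeta(z)+(z_g\bmod2)\,s\,e,\qquad\zeta(z)=4\gamma\sum_jz_jf^{(j)}.$$

*Proof.* Take $H$ as in (5). Put $T=2M/(\lambda(\alpha-\beta))\ge M$ and $\tau=Ts$. Then
$$\tau^2\le C\gamma^{2-r},\qquad TMs^2\le Cc_0^2\gamma .$$
Increase the last coordinate of $u^{(g)}$ to obtain $u$ with $q(u)=-\tau^2$, so that $|u-u^{(g)}|\le C\tau^2$. Let $\eta_i=(i\bmod 2)s$ and $\tau_l=(T+l)\eta_l-(T+l-1)\eta_{l-1}$. For $1\le l\le M$ and $0\le i\le M$,
$$\sum_{j=1}^i(\tau_j-\eta_i)=T\eta_i,\qquad\tau\le|\tau_l-\eta_i|\le\tau+Ms.\tag7$$
Let $Q$ be uniform on the points
$$y_l=u+\tau_le+4\gamma(l-\tfrac12)f^{(g)},\qquad1\le l\le M,$$
and let $\bar y$ be its mean.

Suppose $z_g=i$ and put $t=\zeta(z)+\eta_ie$. As $m\to\infty$, $t\to0$ and $y_l\to u^{(g)}$ uniformly. Expanding $q$ and using (7),
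$$q(y_l-t)=4\gamma(i-l+\tfrac12)+O\big(TMs^2+\tau^2M\gamma+M^2\gamma^2\big).$$
For small $c_0$ and large $m$, the error is at most $\gamma$. Thus $q(y_l-t)<0$ for $l>i$. For $l\le i$, the ratio $q(y_l-t)/|y_l-t|^2$ lies in $[3\gamma,20M\gamma]$. This interval is inside $(\gamma_m,\gamma_{m-1}/2)$, because $\gamma_{m-1}=m^2\gamma$.

So (6) applies. By (7), the terms of (6) containing $\eta_i$ add up to $\{2-\lambda(\alpha-\beta)T/M\}\eta_ie=0$. What remains is
$$w(z)=2\zeta(z)+\lambda(v-\bar y)-\frac\lambda MH\big\{z_g(u-\zeta(z))+2\gamma z_g^2f^{(g)}\big\}.$$
We use this formula to define $w$ for all $z$. The stated bounds follow from $\|H\|\le2\alpha\le1/2$ and $M\gamma=o(\gamma^{r-1})$. ∎

For $r=1$, a continuous version will allow us to avoid (H7). Put $u=u^{(1)}$ and $f=-2Ju$, so that $q(u+t_1e+t_2f)=t_1^2-t_2$. Let $\mathbb D=\{z\in\mathbb C:|z-\frac12|\le\frac14\}$.

**Lemma 5.** *Let $r=1$. There is $c_1>0$ such that the following holds for all small $\tau>0$, all $\Omega\ge1$ and $0\le\eta\le c_1\tau/\Omega$. For real $z\in\mathbb D$, there are laws $P_z^\pm$ on $\{|y|\le3/4\}$ with expectiles $\pm\eta e+(\tau^2z-\eta^2)f$. With respect to a probability not depending on $z$, their densities are*
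$$F_0\pm\big(F_1\exp(\mathrm i\Omega z)+F_{-1}\exp(-\mathrm i\Omega z)\big),$$
*where the $F_j(z,y)$ are holomorphic in $z$ and bounded by $C$ on $\mathbb D$.*

*Proof.* For $|A|\le1/2$, put $G(U)=A\Omega^{-1}U(1-U)\cos(\Omega(U-z))$. Let $(\sigma,U)$ have density $1+\sigma G'(U)$ with respect to the uniform law on $\{\pm1\}\times[0,1]$. Let $Q$ be the law of
$$y=u+\sigma\tau e+\tau^2(1+U)f.$$
Its mean is $u+\frac32\tau^2f\in e^\perp$. With $t=\eta e+(\tau^2z-\eta^2)f$ and $\Delta=2\eta/\tau\le2c_1/\Omega$, we have
$$q(y-t)=\tau^2(z-\sigma\Delta-U).$$

The last integral in (6) has $e$-component
$$\frac12\sum_{\sigma=\pm1}(\sigma\tau-\eta)\big\{z-\sigma\Delta+\sigma G(z-\sigma\Delta)\big\}=-\eta(2+z)+\frac{A\tau}{\Omega}\cos(\Omega\Delta)\,\Gamma(z).$$
Here $\Gamma(z)=z(1-z)+O(\Delta)$ is a polynomial, and $|z(1-z)|\ge3/16$ on $\mathbb D$. Choose
$$A=A(z)=\frac{\Omega\eta\,(8/\lambda+2+z)}{\tau\cos(\Omega\Delta)\,\Gamma(z)}.$$
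For small $c_1$, this function is holomorphic and bounded by $1/2$ on $\mathbb D$. With this choice, (6) gives $\langle w,e\rangle=0$.

Put $y^*(\omega)=u+(\tau^2(1+\omega)+\eta^2)f$. The $e^\perp$-component of the same integral is
$$\frac12\sum_\sigma\int_{-z}^{-\sigma\Delta}y^*(\omega)\,d\omega-\frac12\int_{-\Delta}^{\Delta}y^*(\omega)G'(z+\omega)\,d\omega .$$
Now $G'(z+\omega)$ is $A(z)$ times a quadratic polynomial in $z$ with bounded coefficients. Hence $w=w(z)$ extends to a bounded holomorphic function on $\mathbb D$.

Let $P^+_z=P[Q,w(z)]$, and let $P_z^-$ be its image under the exchange of the first two coordinates. This exchange preserves $\ell$, $\delta_v$ and $\Lambda_{w(z)}$, and it changes the signs of $e$ and $\sigma$. Take as reference the law $P[Q_0,0]$, where $Q_0$ corresponds to $A=0$. The only part of the density that changes sign is $\sigma G'(U)$, which has the required form. ∎

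### 5.4. Proof of Theorem 2

**Proposition 6.** *Under the assumptions of Theorem 2, fix $h_0>0$. For large $n$ there are two priors, indexed by $b\in\{0,1\}$, on models with responses in $\{|y|\le3/4\}$, such that:*

*(a) $\theta$ is constant near $x$ and vanishes outside $B(x,h_0)$. Its uniform norm and its $a$-Hölder constant tend to $0$, uniformly over these models.*

*(b) $\langle\theta(x),e\rangle$ depends only on $b$, and its two values differ by $4s_n$.*

*(c) The total variation distance between the two mixture laws of the sample tends to $0$.*

*Proof.* Let $\chi_h=\min\{1,(2-2d(\cdot,x)/h)_+\}$, which equals $1$ on $B(x,h/2)$ and vanishes outside $B(x,h)$. Put $\chi=\chi_{h_0/2}$ and $M=\lceil2\log_2n\rceil$.

**Case 1: $a\ge D/2$.** Take $h=n^{-1/(2a+D)}$, and use at $x'$ the law $P_t^0$ with $t=4bs_n\chi_h(x')e$. The Hölder constant is $O(s_nh^{-a})=o(1)$. The Kullback–Leibler divergence between the two samples is $O(nh^Ds_n^2)=o(1)$.

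**Case 2: $a<D/2$ and $r>1$.** Put $\varepsilon=n^{-1/(D+2(r-1)a)}$, so that $\varepsilon^{ra/2}=n^{-\kappa}$. Let $m$ be the least integer with $\gamma=\gamma_m\le\varepsilon^a(\log n)^{-2}$. Then $m\asymp\log n/\log\log n$, so for large $n$ we have $M\le m^2/50$ and $\gamma\ge\varepsilon^a(\log n)^{-4}$. Since $2r+1<5$, we also have $4s_n\le c_0\gamma^{r/2}/M$.

Take the cells $U_j$ of (H7). By (H6), there are at most $C\varepsilon^{-D}\le Cn$ of them. Choose $C/\varepsilon$-Lipschitz functions $\varphi_j:\mathcal F\to[0,1]$ that equal $1$ on $U_j$, vanish at distance at least $\varepsilon/3$ from $U_j$, and are constant near $x$. For the last property, let $\varphi_j$ decrease while $d(\cdot,U_j)/\varepsilon$ crosses $[0,\frac19]$ or $[\frac29,\frac13]$, using an interval that does not contain $d(x,U_j)/\varepsilon$.

For cells meeting $B(x,h_0/2)$, draw independent integers $\xi_j$ with law
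$$\Pi_b(i)=2^{1-M}\binom Mi\mathbf 1_{i\equiv b\ (\mathrm{mod}\ 2)},\qquad 0\le i\le M.$$
Put $\xi_j=0$ for the other cells. Let $z_g=\sum\xi_j\varphi_j$, the sum being over the cells of colour $g$. Its terms have disjoint supports.

At a point $x'$ of a cell $U_j$ of colour $g$, use the law $P_{z(x')}$ of Lemma 4, with this $g$ and with $s=4s_n\chi(x')$. Since $z_g(x')=\xi_j$,
$$\theta=\zeta(z)+4bs_n\chi e .$$
Its Hölder constant is $O(M\gamma\varepsilon^{-a}+s_nh_0^{-a})=o(1)$. Properties (a) and (b) follow.

For (c), we replace $\Pi_0$ by $\Pi_1$ in one cell at a time. Fix all the variables except $\xi_j=\xi$, and let $\mathbb E_0$ refer to $\xi=0$. The likelihood ratio of one observation is $1+\Psi_\xi$, where $\Psi_\xi$ is polynomial in $\xi$, has mean zero, and vanishes unless $\varphi_j(X)>0$. By Lemma 4(a), $|\Psi_\xi|\le C\gamma^{r-1}$ for complex $|\xi|\le2M$. For these $\xi$, the likelihood ratio $\mathcal L(\xi)$ of the sample satisfies
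$$\mathbb E_0|\mathcal L(\xi)|^2=(1+\mathbb E_0|\Psi_\xi|^2)^n\le\exp\big(Cn\varepsilon^D\gamma^{2(r-1)}\big)\le C .$$
By the residue theorem, the difference of the two mixture densities is, up to sign,
$$2^{1-M}\sum_{i=0}^M(-1)^{M-i}\binom Mi\mathcal L(i)=\frac{2^{1-M}M!}{2\pi\mathrm i}\oint_{|\xi|=2M}\frac{\mathcal L(\xi)\,d\xi}{\xi(\xi-1)\cdots(\xi-M)} .$$
Its $L^1$ norm is at most $C2^{-M}M!/M^M\le C2^{-M}$. Averaging over the other variables and summing over the cells bounds the total variation distance by $Cn2^{-M}\to0$.

**Case 3: $a<D/2$ and $r=1$.** Take $\varepsilon=cn^{-1/D}$, with $c$ so small that $n\phi_{x'}(4\varepsilon)\le1/6$ for all $x'$. Put $\tau^2=\varepsilon^a/\log n$ and $\Omega=M^3$. Then $2s_n\le c_1\tau/\Omega$ for large $n$.

Let $x_0=x,x_1,\dots$ be a maximal $\varepsilon$-separated subset of $\mathcal F$. Let $\tilde\varphi_j$ be the function $\chi_{2\varepsilon}$ centred at $x_j$, and put $\varphi_j=\tilde\varphi_j\prod_{i<j}(1-\tilde\varphi_i)$. Then $\sum\varphi_j=1$, and $\varphi_0=1$ near $x$. By (H6), at most $C$ of these functions are nonzero at any point, and they are $C/\varepsilon$-Lipschitz.

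Draw independent $\xi_j\in[-1,1]$ with density proportional to $(1-\xi^2)^M$, and put $z=\frac12+\frac18\sum\xi_j\varphi_j$. On $B(x,h_0/2)$, use the law $P^\pm_{z(x')}$ of Lemma 5 with $\eta=2s_n\chi(x')$, the sign being determined by $b$. Elsewhere, use $P_t^0$ with $t=\tau^2\chi_{h_0}(x')z(x')f$. Its density has the form given in Lemma 5, with $F_{\pm1}=0$. Then
$$\theta=\pm2s_n\chi e+(\tau^2\chi_{h_0}z-4s_n^2\chi^2)f ,$$
and (a) and (b) hold because $\tau^2\varepsilon^{-a}\to0$.

Join two design points when they are within $4\varepsilon$ of each other. By Cayley's count of trees, the probability that some connected component has more than $M$ points is at most
$$\binom n{M+1}(M+1)^{M-1}(6n)^{-M}\le3n2^{-M}.$$
Condition on a design with no such component. Different components involve disjoint sets of the $\xi_j$, so their responses are independent under each mixture.

For one component, the difference of the two mixture densities is twice a sum of at most $3^M$ terms
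$$\mathbb E_\xi\Big[\prod_iF_{n_i}(z(X_i),y_i)\,\exp\Big(\mathrm i\Omega\sum_in_iz(X_i)\Big)\Big],$$
where $n_i\in\{0,\pm1\}$ and $\sum n_i$ is odd. The frequency of $\xi_j$ in such a term is $\omega_j=\frac\Omega8\sum_in_i\varphi_j(X_i)$. At most $CM$ frequencies are nonzero, and $|\sum_j\omega_j|\ge\Omega/8$. Hence $|\omega_j|\ge c\Omega/M$ for some $j$.

As a function of this $\xi_j$, the product of the $F_{n_i}$ with the prior density is holomorphic and bounded by $C^M$ on $|\xi_j|\le2$. It vanishes to order $M$ at $\pm1$. Integrating by parts $M$ times and using Cauchy's estimate, we bound the term by
$$C^MM!\,|\omega_j|^{-M}\le(CM^2/\Omega)^M=(C/M)^M .$$
For large $n$, each component therefore contributes at most $2^{-M}$. The total variation distance is at most $4n2^{-M}\to0$. ∎

*Proof of Theorem 2.* Call a model in $\mathcal P$ *flat* if $\theta$ is constant near $x$, its Hölder constant is less than $L$, and $|\theta(x)|<1/4$.

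Start from a flat model, and take $h_0$ so small that $\theta$ is constant on $B(x,h_0)$. On this ball, replace the conditional laws by those of Proposition 6, translated by $\theta(x)$. The new regression function $\theta'$ is the sum of the two regression functions, so the new models are flat for large $n$. Property (c) is preserved, since the new sample is obtained by translating the responses inside the ball and redrawing the others.

By (b) and (c), the probability that $|T_n-\theta'(x)|\ge2s_n$, averaged over the two priors, is at least $\frac12-o(1)$. So at least one of the new models satisfies this bound. Starting from the model $Y=0$ gives the first assertion.

For the second assertion, iterate from $Y=0$ and $n_0=2$. At step $i$, choose a small radius $h_i$, with $h_i\downarrow0$ and $n_{i-1}\phi_x(h_i)\le1/i$. Then choose $n_i>n_{i-1}$ and a flat modification on $B(x,h_i)$ such that
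$$\mathbb P_i\big(|T_{n_i}-\theta_i(x)|\ge2s_{n_i}\big)\ge\tfrac12-\tfrac1i,\qquad\sup|\theta_i-\theta_{i-1}|\le2^{-i}s_{n_{i-1}} .$$
The functions $\theta_i$ converge uniformly to some $\theta_\infty$, and $\sup|\theta_\infty-\theta_i|\le s_{n_i}$.

At points with $d(x',x)>0$, the conditional law is eventually constant in $i$, and we keep that law. At the remaining points, which have probability zero, we use $\delta_{\theta_\infty(x)}$. This defines a model in $\mathcal P$ with regression function $\theta_\infty$. Its sample of size $n_i$ is within $n_i\phi_x(h_{i+1})\le1/i$ of that of $\mathbb P_i$ in total variation. Hence
$$\mathbb P_\infty\big(|T_{n_i}-\theta_\infty(x)|\ge s_{n_i}\big)\ge\tfrac12-\tfrac2i .\qquad∎$$

### 5.5. Proof of Theorem 3

Keep the notation $V$, $W_i$ and $\chi_h$. By (H6), $\max(h^{ra/2},V)\ge cn^{-\kappa_0}$. We use two models.

*The first model.* Let $Y$ be independent of $X$ and equal to $(1-p)e_1$ or $-pe_1$, according to a fair sign $\sigma$. Then $\theta=0$. Solving the scalar first order condition gives $|\hat\theta_n|\ge p(1-p)|\sum W_i\sigma_i|$. With probability tending to one, $B(x,h)$ contains between $1$ and $2V^{-2}$ design points, and then $\sum W_i^2\ge V^2/2$. By the Paley–Zygmund inequality, $|\hat\theta_n|\ge cV$ with probability at least $3/16-o(1)$.

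*The second model.* Choose $c_2\in(0,1)$ with $\phi_x(c_2h)\le\phi_x(h)/2$. Let $\gamma=\gamma_m$ be the largest term of the sequence not exceeding $c_3h^a$, where $c_3$ is small. By (H5) and (H6), $m\to\infty$ and eventually $m\le\log n$. Thus $\gamma\ge c_3h^a(\log n)^{-2}$.

Apply Lemma 4 with $M=2$, $g=1$ and $s=c_0\gamma^{r/2}/2$. For $z=(i,0,\dots,0)$, $i=0,1,2$, it gives laws $P_{(i)}$ with expectiles
$$t_0=0,\qquad t_1=4\gamma f^{(1)}+se,\qquad t_2=8\gamma f^{(1)} .$$
By Lemma 4(a), $P_{(0)}+P_{(2)}-2P_{(1)}$ has total variation norm $O(\gamma)$.

Put $\theta=(1-\chi_{c_2h})t_2$. Its Hölder constant is at most $L$ if $c_3$ is small, and $\theta(x)=0$. Let $\mu_K$ be the probability proportional to $K(d(x,\cdot)/h)\,\mu$. The ball $B(x,c_2h/2)$ and the complement of $B(x,c_2h)$ both have $\mu_K$-mass at least some constant $\omega\in(0,1/2)$.

At $x'$, use the law $\delta_{\theta(x')}$, mixed with $P_{(0)}$ on the first set and with $P_{(2)}$ on the second. Mixing laws that have the same expectile preserves it, so this model is in $\mathcal P$. Choose the proportions so that the $\mu_K$-average of the conditional laws is
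$$\bar P=\omega(P_{(0)}+P_{(2)})+(1-2\omega)P',$$
where $P'$ is carried by $\{|y|\le C\gamma\}$. Let $\bar t$ be the expectile of $\bar P$.

Near $\bar t$, the function $R_{\bar P}-2\omega R_{P_{(1)}}$ is $C(|\bar t|+\gamma)$-Lipschitz. If $\bar t\ne t_1$, convexity and (2) show that the derivative of $R_{P_{(1)}}$ at $\bar t$, in the unit direction towards $t_1$, is at most $-c|\bar t-t_1|$. Optimality of $\bar t$ therefore gives $|\bar t-t_1|\le C(|\bar t|+\gamma)$. Since $|t_1|\ge s$ and $\gamma=o(s)$,
$$|\bar t|\ge cs\ge ch^{ra/2}(\log n)^{-r}.$$

The criterion $\sum K_i\ell(Y_i-t)/(n\mathbb EK_1)$ has expectation $R_{\bar P}(t)$. By symmetrization and (3), the supremum of its centred increments over $|t-\bar t|\le\rho\le1$ has expectation at most $C\rho V$. Markov's inequality, (2) and convexity give
$$\mathbb P(|\hat\theta_n-\bar t|\ge\rho)\le CV/\rho+o(1).$$

*Conclusion.* If $h^{ra/2}\ge V(\log n)^{r+1}$, the second model gives an error of at least $cn^{-\kappa_0}(\log n)^{-r}$ with probability $1-o(1)$. Otherwise, the first model gives an error of at least $cn^{-\kappa_0}(\log n)^{-r-1}$ with probability at least $3/16-o(1)$. Since $r<2$, the theorem follows. ∎
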